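# Improved LP rounding for prize-collecting forest problems with submodular penalty functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear programming relaxation of the prize-collecting forest problem with submodular penalties, introduced by Sharma, Swamy and Williamson. Their rounding algorithm loses a factor of $1/(1-e^{-1/2})=2.541494\ldots$, usually quoted as 2.54. This has remained the best known upper bound on the integrality gap, even for prize-collecting Steiner forest. We show that it is not tight: a deterministic polynomial-time algorithm rounds any feasible solution while losing a factor of at most $2.5414$. The gain is small, and it concerns the guarantee against the LP value. The known factor of 2 against the integer optimum is not improved.

## 1 Introduction and related work

The undirected cut relaxation is a basic tool in network design. For the Steiner forest problem, the primal-dual algorithms of Agrawal, Klein and Ravi [AKR95] and Goemans and Williamson [GW95] show that its integrality gap is at most 2, which is tight. The relaxation is less well understood when requirements may be dropped at a price.

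Bienstock, Goemans, Simchi-Levi and Williamson [BGSW93] introduced *threshold rounding* for such problems. One meets the requirements that the fractional solution satisfies to extent at least $\theta$, and pays for the others. Goemans observed that a random choice of $\theta$ gives the factor $1/(1-e^{-1/2})$ (see [WS11, Section 5.7]). Hajiaghayi and Jain [HJ06] obtained this factor for the *prize-collecting Steiner forest problem* (PCSF), in which each terminal pair has its own penalty. Sharma, Swamy and Williamson [SSW07] obtained it for the more general *prize-collecting forest problem* (PCF), in which the penalty is a submodular function of the collection of violated cuts.

Two later lines of work are closest to ours. Könemann, Olver, Pashkovich, Ravi, Swamy and Vygen [KOP+17] proved that the natural relaxation of PCSF has integrality gap at least $9/4$. Ahmadi, Gholami, Hajiaghayi, Jabbarzade and Mahdavi gave 2-approximation algorithms for PCSF [AGH+25a] and for PCF [AGH+25b]. Without penalties, factors below 2 are now known [AGH+25c, GT25]. These algorithms are compared with an optimal integer solution, and they give no bound on the integrality gap. To our knowledge, $1/(1-e^{-1/2})$ is still the best published upper bound on the gap for both PCSF and PCF.

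In this paper we improve that bound. We first recall the model. We are given a graph $G=(V,E)$ with costs $c_e\ge0$, a function $f:2^V\to\{0,1\}$, and an oracle for a nonnegative function $\pi$ on collections of subsets of $V$. The goal is to find $F\subseteq E$ minimizing $c(F)+\pi(F)$, where
$$\pi(F):=\pi(\{S\subseteq V: f(S)=1,\ \delta(S)\cap F=\emptyset\}).$$
The relaxation is
$$
\begin{aligned}
\min\quad&\sum_e c_ex_e+\sum_{\mathcal S\subseteq 2^V}\pi(\mathcal S)z_{\mathcal S}&&\text{(PCF-LP)}\\
\text{s.t.}\quad&x(\delta(S))+\sum_{\mathcal S\ni S}z_{\mathcal S}\ge f(S)&&\forall S\subseteq V,\\
&x,z\ge0.
\end{aligned}
$$
The penalty function is assumed to have the following properties.

- (Emptyset, monotonicity, submodularity) $\pi(\emptyset)=0$, and $\pi$ is monotone and submodular.
- (Union) $\pi(\{S_1,S_2,S_1\cup S_2\})=\pi(\{S_1,S_2\})$ for disjoint $S_1,S_2$.
- (Complement) $\pi(\{S,V\setminus S\})=\pi(\{S\})$.
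- (Inactivity) $\pi(\{S\})=0$ if $f(S)=0$.

These are the assumptions of [SSW07], except that we need the union property only for disjoint sets.

Our main result (Theorem 6.1) is that any feasible solution of (PCF-LP) can be rounded in polynomial time to a forest whose cost plus penalty is at most $2.5414$ times the value of that solution. The same holds for the natural relaxation of PCSF. The improvement is about $10^{-4}$, and we have not optimized it. What it settles is that the threshold rounding bound is not the integrality gap of either relaxation.

Threshold rounding bounds the edge cost at threshold $\theta$ by $2c\cdot x/\theta$. This can be asymptotically tight for two thresholds at once. For example, it is tight at both $2/3$ and $1$ for the subdivided cubic graphs with $x_e=1/3$ used in [KOP+17]. We prove that it cannot be tight for two thresholds $\tau$ and $\theta=4\tau/3$.

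The idea is as follows. If the bound is nearly tight at $\tau$, then most of the dual solution for $\tau$ lies on sets with cut value close to $\tau$. Only about $\tau/2$ units of flow can pass through such a set, so a flow of value $\theta$ needs three of them in parallel. Using element connectivity, we turn this into a subgraph of cost about $2c\cdot x/\tau$ that crosses the relevant cuts for $\theta$ three times. The dual solution for $\theta$ then has value at most about $\frac23c\cdot x/\tau$, which is well below $c\cdot x/\theta$.

The main difficulty is that a set with small cut value may contain both ends of a requirement. We connect such requirements inside the set, and then lengthen the edges that leave it.

The remainder of the paper is arranged as follows. Section 2 relates thresholds to penalties. Section 3 gives a primal-dual algorithm that treats two thresholds together. Section 4 analyzes it, and Section 5 discusses its running time. Section 6 gives the rounding algorithm.

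## 2 The model and its thresholds

In this section we recall the facts behind threshold rounding, in the form that we need. Fix $x\in\mathbb Q^E_{\ge0}$, and write
$$d(S)=x(\delta(S)),\qquad X=\sum_ec_ex_e.$$

**2.1 Classes and forests.** For $\theta>0$, call two vertices equivalent if $d(S)\ge\theta$ for every set $S$ containing exactly one of them. The equivalence classes are the *$\theta$-classes*. A set *splits* a class if it contains some but not all of its vertices. Thus a set with $d(S)<\theta$ splits no $\theta$-class.

A *$\theta$-forest* is a forest in which each $\theta$-class lies in one component. It is also a $\theta'$-forest for every $\theta'\ge\theta$. The vector $x/\theta$ is feasible for the cut relaxation of the corresponding Steiner forest problem, which gives the following.

**LEMMA 2.1** ([AKR95, GW95]). *A $\theta$-forest of cost at most $2X/\theta$ can be found in polynomial time.*

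**2.2 The penalty of a threshold.** Let $\mathcal S_\theta=\{S\subseteq V:d(S)<\theta\}$.

**LEMMA 2.2.** *Every $\theta$-forest $F$ has $\pi(F)\le\pi(\mathcal S_\theta)$. If $(x,z)$ is feasible for (PCF-LP), then*
$$\int_0^1\pi(\mathcal S_\theta)\,d\theta\le\sum_{\mathcal S}\pi(\mathcal S)z_{\mathcal S}.$$

*Proof.* By the assumed properties, the penalty of a collection does not change when we add the complement of a member, the union of two disjoint members, or a set with $f(S)=0$.

Take a Gomory–Hu tree [GH61] for the capacities $x$. Deleting its edges of weight less than $\theta$ leaves the $\theta$-classes as components. The complement of a class is the disjoint union of the far sides of the deleted edges incident to it, and these sides belong to $\mathcal S_\theta$. So we can add all classes, and then all unions of classes, to $\mathcal S_\theta$ without changing its penalty. Every set not crossed by $F$ is such a union. This proves the first claim.

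For $p:2^V\to\mathbb R_{\ge0}$, let $\hat\pi(p)=\int_0^\infty\pi(\{S:p_S>s\})\,ds$ be the Lovász extension of $\pi$. It is convex and positively homogeneous [Lov83]. Taking $p_S=\sum_{\mathcal S\ni S}z_{\mathcal S}$ therefore gives $\hat\pi(p)\le\sum_{\mathcal S}\pi(\mathcal S)z_{\mathcal S}$.

If $S\in\mathcal S_\theta$ and $f(S)=1$, then $p_S>1-\theta$. Hence $\pi(\mathcal S_\theta)\le\pi(\{S:p_S>1-\theta\})$. Integrating over $\theta$ proves the second claim. ∎

**2.3 Prize-collecting Steiner forest.** In PCSF there are pairs $(s_i,t_i)$ with penalties $\pi_i$. We have $f(S)=1$ when $S$ separates a pair, and $\pi(\mathcal S)$ is the total penalty of the pairs separated by members of $\mathcal S$. The natural relaxation, (PCSF-LP), minimizes $X+\sum_i\pi_iz_i$ over $x,z\ge0$ subject to $d(S)+z_i\ge1$ whenever $S$ separates pair $i$.

For a feasible solution, pair $i$ contributes to $\pi(\mathcal S_\theta)$ only if $\theta>1-z_i$. Therefore
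$$\int_0^1\pi(\mathcal S_\theta)\,d\theta\le\sum_i\pi_iz_i.\tag{2.1}$$

## 3 The primal-dual algorithm

Throughout Sections 3–5, we fix $\tau>0$ and put
$$q=\tfrac{11}{10}\tau,\qquad\theta=\tfrac43\tau.$$
The algorithm builds a $\tau$-forest and a $\theta$-forest by running two processes in the style of [GW95]. The *low process* has a forest $L$ and dual variables $y_S$. The *high process* has a forest $M$ and dual variables $w_S$.

The two processes share edge lengths $\ell_e$, which start at $c_e$ and may increase. The *$y$-load* of $e$ is $\sum_{S:e\in\delta(S)}y_S$, and $e$ is *$y$-tight* if this equals $\ell_e$. We use the same terms for $w$.

> **Algorithm 1**
>
> 1. Set $\ell=c$, $L=M=\emptyset$, and $y=w=0$.
> 2. While some component $S$ of $(V,L)$ has $d(S)\ge\tau$:
>    - (a) Raise $y_S$ at unit rate for all such components, until an edge joining two components of $(V,L)$ is $y$-tight. Add one such edge to $L$, and let $B$ be the new component.
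>    - (b) If $d(B)<q$, run *phase $B$*. While some component $S\subseteq B$ of $(V,M)$ splits a $\theta$-class, raise $w_S$ at unit rate for all such components. Stop raising when an edge that has both ends in $B$ and joins two components of $(V,M)$ is $w$-tight, add one such edge to $M$, and repeat.
>    - (c) If phase $B$ was run, let $t_B$ be its total duration. Increase $\ell_e$ by $t_B$ for every $e\in\delta(B)$.
> 3. Return an inclusion-minimal $\tau$-forest $F\subseteq L$ and an inclusion-minimal $\theta$-forest $F'\subseteq M$.

A component whose variable is being raised is *active*. The clock of the low process stands still during phases.

Let $\mathcal C$ be the laminar family of all sets that are ever components of $(V,L)$. For $S\in\mathcal C$, let $b_S$ be the time in the low process at which $S$ appears. Call $S\in\mathcal C$ *light* if $d(S)<q$, and *heavy* otherwise. A heavy set is active for as long as it is a component. A light set splits no $\theta$-class. For a light singleton $B$, put $t_B=0$.

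**LEMMA 3.1.** *The algorithm is well defined. At termination, the $y$-load and the $w$-load of each edge $e$ are at most $\ell_e$, the edges of $L$ are $y$-tight, and the edges of $M$ are $w$-tight.*

*Proof.* An active component of the low process has an edge leaving it, so step 2(a) ends. Every component of $(V,M)$ lies within a component of $(V,L)$. In phase $B$, an active component differs from $B$, because $B$ splits no $\theta$-class. As $G[B]$ is connected, some edge inside $B$ leaves that component. So each phase ends as well.

The final components of $(V,L)$ have $d(S)<\tau$, and hence $L$ is a $\tau$-forest. These components are light, so their phases ensure that $M$ is a $\theta$-forest.

The only loads that can temporarily exceed lengths are the $w$-loads of edges in $\delta(B)$ during phase $B$. They grow by at most $t_B$, so step 2(c) restores the inequality. Once an edge enters $L$ or $M$, both its ends lie in one component of $(V,L)$. After that, neither its length nor its load in the corresponding process changes. ∎

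## 4 Analysis of the primal-dual algorithm

We show that at least one of $F$ and $F'$ improves on Lemma 2.1 by a constant factor. We first bound their costs by the dual values. We then construct a subgraph that lets us compare the two dual values.

From now on, $\ell$ denotes the final lengths. Put
$$Y=\sum_Sy_S,\qquad W=\sum_Sw_S,\qquad T=\sum_{B\text{ light}}t_B.$$

**4.1 Cost of the two forests.** The next lemma is the degree argument of [GW95]. For the high process, we keep the additive term that is usually discarded.

**LEMMA 4.1.** *We have $c(F)\le2Y$ and $c(F')\le2(W-T)$.*

*Proof.* Fix a time in the low process, and contract its current components. The edges of $F$ between them form a forest. An inactive component splits no $\tau$-class, so by minimality of $F$ it does not have degree one. Thus the active components have average degree at most two. Integrating over time and using tightness gives $c(F)\le\ell(F)\le2Y$.

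Now fix a moment in phase $B$, with $k\ge1$ active components, and let $j_B=|F'\cap\delta(B)|$. Form a forest on the current components of $(V,M)$ inside $B$, using the edges of $F'$ between them. Attach each edge of $F'\cap\delta(B)$ to a new leaf. By minimality of $F'$, no inactive component has degree one.

In a tree, the values $\deg-2$ sum to $-2$. Summing over the trees that contain an active component shows that the active components have total degree at most $2k-2+j_B$. Integrating over all phases gives
$$\ell(F')\le2W-2T+\sum_Bj_Bt_B.$$
By step 2(c), $\ell(F')=c(F')+\sum_Bj_Bt_B$. The claim follows. ∎

Light sets have $d(B)<q$, and sets with $w_S>0$ have $d(S)\ge\theta$. So Lemma 3.1 gives
$$\theta W\le\ell\cdot x\le X+qT.\tag{4.1}$$

For an edge $e$, let $s_e\ge0$ be $\ell_e$ minus its $y$-load, and let $g_e$ be the part of its $y$-load that comes from heavy sets. Define
$$R=\sum_es_ex_e,\qquad U=\sum_eg_ex_e=\sum_{S\text{ heavy}}y_Sd(S),\qquad\Delta=\ell\cdot x-\tau Y.$$
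A heavy set has $d(S)-\tau\ge d(S)/11$. Therefore
$$\Delta=R+\sum_Sy_S\bigl(d(S)-\tau\bigr)\ge R+U/11.\tag{4.2}$$

**4.2 Element connectivity.** Consider a multigraph whose nodes are divided into terminals and non-terminals. Paths are *element-disjoint* if they share no edge and no non-terminal. The *element connectivity* of two terminals is the maximum number of such paths between them.

Suppose that some pairs of terminals are *required*. A *separation* is a partition $(P,\Gamma,Q)$ of the nodes in which $\Gamma$ contains only non-terminals, and some required pair has one node in $P$ and the other in $Q$. For an edge vector $h$, write $h(P,Q)$ for its total on the edges between $P$ and $Q$.

We use two known results.

- **Rounding** (Fleischer, Jain and Williamson [FJW06]; see also [CVV06]). Suppose that $0\le h\le1$ and $h(P,Q)\ge k-|\Gamma|$ for every separation, where $k$ is a positive integer. For any edge costs $\kappa\ge0$, there is a subgraph of cost at most $2\kappa\cdot h$ in which each required pair has element connectivity at least $k$.
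- **Reduction** (Chekuri and Korula [CK09], extending Hind and Oellermann [HO96]). Given an edge between two non-terminals, either deleting it or contracting it preserves the element connectivities of all pairs of terminals.

**LEMMA 4.2.** *Suppose that $h\ge0$ and $h(P,Q)\ge3-|\Gamma|$ for every separation. For any costs $\kappa\ge0$, there is a multiset of edges of cost at most $2\kappa\cdot h$ that contains three element-disjoint paths for each required pair, and contains no cycle on non-terminals. Here two parallel edges count as a cycle.*

*Proof.* Replace each edge $e$ by three copies of value $\min\{1,h_e/3\}$. The constraints still hold, so the rounding result gives a subgraph with the stated cost and connectivity.

Apply the reduction to this subgraph repeatedly, discarding loops, until no edge joins two non-terminals. Keep the remaining edges and the contracted edges. The kept edges between non-terminals are exactly the contracted ones, and they form a forest. Element-disjoint paths in the final graph use different contracted nodes, so they extend through the corresponding trees to element-disjoint paths in the kept edges. ∎

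**4.3 A certificate subgraph.** We now construct a multiset of edges $Z$. It is used only in the analysis.

The *hubs* of a light set $B$ are the maximal light sets properly contained in $B$. Let $E_B$ consist of the edges that have both ends in $B$ but do not lie inside a hub. For such an edge, $B$ is the smallest light set containing both ends. Thus the sets $E_B$ are disjoint.

Let $N_B$ be the graph obtained from $G$ by contracting each hub of $B$ to a non-terminal, and $V\setminus B$ to a terminal $o$. The other vertices of $B$ are terminals. The edge set of $N_B$ is $E_B\cup\delta(B)$.

A $\theta$-class with at least two vertices *belongs to* the smallest light set containing it. Let $\mathcal B$ be the family of light sets to which some class belongs. A class belonging to $B$ is disjoint from every hub of $B$, since light sets split no class. Classes inside hubs are connected before phase $B$ begins. So every set that is active in phase $B$ splits a class belonging to $B$.

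**LEMMA 4.3.** *We have $q\sum_{B\in\mathcal B}b_B\le U$.*

*Proof.* For $B\in\mathcal B$, choose a vertex $v$ in a class belonging to $B$. The sets $S\in\mathcal C$ with $v\in S\subsetneq B$ are all heavy, so their $y$-values sum to $b_B$. The smallest light set containing any one of them is $B$. Hence no heavy set is counted for two different sets $B$. Each heavy set has $d(S)\ge q$, and the claim follows. ∎

For $B\in\mathcal B$, let the required pairs of $N_B$ be the pairs within classes belonging to $B$. Consider a separation with $|\Gamma|=i\le2$, and view $P$ and $Q$ as subsets of $V$. Both split a $\theta$-class, and each hub has cut value less than $q$. So
$$2\theta\le d(P)+d(Q)\le2x(P,Q)+iq.$$
Since $q\ge2\theta/3$, this gives
$$x(P,Q)\ge\theta-\frac{iq}2=(3-i)(\theta-q)+(2-i)\Bigl(\frac{3q}2-\theta\Bigr)\ge(3-i)(\theta-q).$$
We can therefore apply Lemma 4.2 in $N_B$ with $h=x/(\theta-q)$. We use the costs
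$$\kappa_e=\begin{cases}s_e+2g_e,&e\in E_B,\\ t_B+b_B,&e\in\delta(B).\end{cases}$$

Write the resulting multiset as $H_B\cup O_B$, where $H_B$ consists of the edges from $E_B$ and $O_B$ of those from $\delta(B)$. For light sets $B\notin\mathcal B$, let both be empty. Put $H=\bigcup_BH_B$. Summing the cost bounds, and using Lemma 4.3 and then (4.2), we get
$$\sum_{e\in H}(s_e+2g_e)+\sum_B(t_B+b_B)|O_B|\le\frac{2(R+3U+qT)}{\theta-q}\le\frac{2(33\Delta+qT)}{\theta-q}.\tag{4.3}$$

Next we make every light set connected. For each light $B$, start with $K_B=\emptyset$, and scan the edges of $L\cap E_B$ in the order in which they entered $L$. Add an edge to $K_B$ if its ends are not yet connected by $H_B\cup K_B$ in $N_B-o$. Let
$$Z_0=\bigcup_{B\text{ light}}(H_B\cup K_B).$$
Since $L$ contains a spanning tree of $B$, the edges $H_B\cup K_B$ connect $N_B-o$. By induction on $|B|$, the edges of $Z_0$ inside any light set $B$ connect $B$.

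Finally we prune. Call a light set $D$ *anchored* if it contains an end of an edge of $O_B$ for some light $B\supsetneq D$. Start with $Z=Z_0$. While some light set $D$ that is not anchored has exactly one edge of $Z$ in $\delta(D)$, delete that edge.

All edge counts include multiplicities. We write $Z[B]$ for the edges of $Z$ with both ends in $B$.

**LEMMA 4.4.** *If $S\subseteq B$ splits a class belonging to $B$, then*
$$|\delta(S)\cap Z[B]|+|\delta(S)\cap O_B|\ge3.$$

*Proof.* First consider $Z=Z_0$. Choose $u\in S$ and $v\notin S$ in the class. There are three element-disjoint $u$–$v$ paths in $H_B\cup O_B$. Each path either uses an edge of $\delta(S)$, or visits a hub that has vertices on both sides of $S$. Such a hub contains an edge of $Z_0$ in $\delta(S)$. The three edges obtained in this way are distinct.

We now show that each deletion preserves the claim for all $B$ and $S$. Suppose that $e$ is deleted as the only edge of $Z$ in $\delta(D)$. We may assume that $e\in Z[B]$. Then $D$ meets $B$ but does not contain it, so $D\subsetneq B$ by laminarity. Thus $D$ is disjoint from the classes belonging to $B$. As $D$ is not anchored, it contains no end of an edge of $O_B$.

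Let $S'=S\cup D$ if the end of $e$ outside $D$ lies in $S$, and let $S'=S\setminus D$ otherwise. Then $S'\subseteq B$ splits the same class as $S$. So before the deletion, at least three edges of $Z[B]\cup O_B$ cross $S'$. Neither $e$ nor an edge inside $D$ crosses $S'$. These three edges therefore have no end in $D$. They cross $S$ as well, and they survive the deletion. ∎

**4.4 Length of the certificate.** Fix a time $t$ in the low process at which no edge is added, and let $\mathcal C_t$ be the set of components at that time. We first show that $Z_0$ is close to a forest on $\mathcal C_t$.

**LEMMA 4.5.** *Take the edges of $Z_0$ that join different members of $\mathcal C_t$, and remove the edges of $H$ that have an end in a heavy member of $\mathcal C_t$. The remaining edges form a forest on $\mathcal C_t$.*

*Proof.* Suppose that they contain a cycle $C$. Choose a maximal light set $B$ such that $C$ has an edge in $E_B$. The set $B$ meets two members of $\mathcal C_t$, so it is a union of at least two of them. An edge of $C$ leaving $B$ would lie in $E_{B'}$ for some $B'\supsetneq B$. Hence all of $C$ lies in $B$.

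Consider the hubs of $B$ and the members of $\mathcal C_t$ inside $B$, and call the maximal sets among these the *blocks*. The blocks partition $B$, and each is a hub or a heavy member of $\mathcal C_t$. The edges of $C$ in $E_B$ join different blocks, and its other edges lie inside blocks. So the edges of $C$ in $E_B$ contain a cycle $C'$ on the blocks.

Suppose that all edges of $C'$ come from $H_B$. Then none of its blocks is a heavy member of $\mathcal C_t$. Thus $C'$ is a cycle on hubs, which Lemma 4.2 excludes.

Otherwise, let $e$ be the edge of $C'$ that was added last to $K_B$. It entered $L$ after time $t$. Each heavy block is spanned by edges that entered $L$ before time $t$. So when $e$ was scanned, the nodes of $N_B$ within each block were already connected by $H_B\cup K_B$. The other edges of $C'$ were also present. Hence the ends of $e$ were connected, contradicting $e\in K_B$. ∎

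**LEMMA 4.6.** *We have*
$$\ell(Z)\le2Y+\sum_{e\in H}(s_e+2g_e)+\sum_Bb_B|O_B|.$$

*Proof.* For $t$ as above, put
$$m_t=\sum_{S\in\mathcal C_t\text{ heavy}}|\delta(S)\cap H|,\qquad p_t=\sum_{B:\,b_B>t}|O_B|.$$
Consider the graph on $\mathcal C_t$ formed by the edges of $Z$ between different components, and discard its isolated nodes. Suppose that $n_a$ active nodes and $n_i$ inactive nodes remain. By Lemma 4.5, the graph has at most $n_a+n_i+m_t$ edges.

An inactive node $D$ is light. If it has degree one, then it is anchored by an edge of some $O_B$ with $B\supsetneq D$, and this $B$ has $b_B>t$. Each edge of $O_B$ has only one end in $B$. So at most $p_t$ inactive nodes have degree one. The total degree of the active nodes is therefore at most
$$2(n_a+n_i+m_t)-(2n_i-p_t)=2n_a+2m_t+p_t.$$

Heavy components are always active, so $\int m_t\,dt=\sum_{e\in H}g_e$. Integrating the degree bound gives
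$$\sum_Sy_S|\delta(S)\cap Z|\le2Y+2\sum_{e\in H}g_e+\sum_Bb_B|O_B|.$$
The left side equals $\ell(Z)-\sum_{e\in Z}s_e$. Edges of the sets $K_B$ lie in $L$ and have $s_e=0$, so $\sum_{e\in Z}s_e\le\sum_{e\in H}s_e$. ∎

**4.5 One of the two forests is cheap.** Apply Lemma 4.4 to the active sets at each moment of each phase, and integrate. The active sets at a moment of phase $B$ are disjoint subsets of $B$, so each edge of $O_B$ crosses at most one of them. With Lemma 3.1, this gives
$$3W\le\sum_Sw_S|\delta(S)\cap Z|+\sum_Bt_B|O_B|\le\ell(Z)+\sum_Bt_B|O_B|.$$
Lemma 4.6, inequality (4.3) and the identity $\theta-q=7\tau/30$ now give
$$3\tau W\le2\tau Y+\tfrac{60}7(33\Delta+qT).\tag{4.4}$$

**THEOREM 4.1.** *Let $\gamma=1.5\cdot10^{-4}$. The forests returned by Algorithm 1 satisfy*
$$c(F)\le(1-\gamma)\frac{2X}\tau\qquad\text{or}\qquad c(F')\le(1-\gamma)\frac{2X}\theta.$$

*Proof.* Suppose that both inequalities fail. By Lemma 4.1 and (4.1),
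$$(1-\gamma)X<\theta(W-T)\le X-(\theta-q)T.\tag{4.5}$$
Since $q/(\theta-q)=33/7$, it follows that $qT<\frac{33}7\gamma X$.

Lemma 4.1 also gives $\tau Y>(1-\gamma)X$. Hence
$$\Delta\le X+qT-\tau Y<\tfrac{40}7\gamma X.$$
As $\Delta\ge0$, we have $2\tau Y\le2X+2qT\le2X+3\tau T$. Substituting these bounds in (4.4) gives
$$3\tau(W-T)\le2X+\frac{60}7\cdot\frac{33\cdot40+33}7\,\gamma X\le(2+1657\gamma)X\le2.249\,X.$$
But $3\tau=\frac94\theta$, so (4.5) gives
$$3\tau(W-T)>\tfrac94(1-\gamma)X\ge2.249\,X,$$
a contradiction. ∎

## 5 Implementation of the algorithm

Let $n=|V|$, and assume that $c$ and $\tau$ are rational. The classes can be found by minimum cut computations. Every raising step adds an edge to $L$ or $M$, so there are at most $2(n-1)$ such steps. The next tight edge is found by scanning all edges.

The duration of a step is the difference between the length and the load of an edge, or half of that difference. So a common denominator of the lengths and dual values at most doubles in each step. A phase with $k$ steps multiplies the largest length by at most $1+k\le2^k$. All numbers therefore have polynomial size, and Algorithm 1 runs in polynomial time.

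Algorithm 1 does not query $\pi$. We need the oracle only to compare candidate forests. By the inactivity, union and complement properties, $\pi(F)$ equals the penalty of the collection of components of $(V,F)$. So one query with at most $n$ sets suffices for each candidate.

## 6 The LP-rounding algorithm

We follow Goemans' random threshold argument, but treat the thresholds in pairs. Let
$$\beta=0.606516,\qquad\varepsilon=10^{-6}.$$
The numbers $\beta$, $3/4$ and $4\beta/3=0.808688$ are multiples of $\varepsilon$.

**6.1 The candidate forests.** We define a $\xi$-forest $F_\xi$ for every $\xi\in[\beta,1)$.

- For each multiple $\tau$ of $\varepsilon$ in $[\beta,3/4)$, run Algorithm 1, with $\theta=4\tau/3$. Replace each of $F$ and $F'$ by the forest of Lemma 2.1 for the same threshold if that is cheaper. Set $F_\xi=F$ for $\xi\in[\tau,\tau+\varepsilon)$, and $F_\xi=F'$ for $\xi\in[\theta,\theta+4\varepsilon/3)$.
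- For each multiple $\tau$ of $\varepsilon$ in $[3/4,4\beta/3)$, let $F_\xi$ be the $\tau$-forest of Lemma 2.1 for $\xi\in[\tau,\tau+\varepsilon)$.

These intervals partition $[\beta,1)$, and their number is a constant. The algorithm returns a candidate that minimizes $c(F_\xi)+\pi(F_\xi)$.

**6.2 The performance guarantee.** We bound the average edge cost of the candidates, and then add the penalty.

**LEMMA 6.1.** *We have $\int_\beta^1c(F_\xi)\,d\xi\le X$.*

*Proof.* Each interval defined by a value $\tau$ contributes at most $2X\varepsilon/\tau$ to the integral. For the intervals that use $F'$, this holds because $(4\varepsilon/3)/\theta=\varepsilon/\tau$. By Theorem 4.1, the two intervals defined by a value $\tau<3/4$ together contribute at most $(2-\gamma)\,2X\varepsilon/\tau$.

Since $\tau\ge1/2$, we have $\varepsilon/\tau\le(1+2\varepsilon)\int_\tau^{\tau+\varepsilon}d\xi/\xi$. Therefore
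$$
\begin{aligned}
\int_\beta^1c(F_\xi)\,d\xi&\le2X(1+2\varepsilon)\Bigl[(2-\gamma)\ln\frac3{4\beta}+\ln\frac{16\beta}9\Bigr]\\
&=2X(1+2\varepsilon)\Bigl[\ln\frac1\beta-\gamma\ln\frac3{4\beta}\Bigr].
\end{aligned}
$$
Now $\ln(1/\beta)<0.500025$ and $\ln(3/(4\beta))>0.21$. So the last bracket is less than $0.4999935$, and the whole expression is at most $X$. ∎

**THEOREM 6.1.** *Let $\pi$ have the properties listed in Section 1. Given the rational vector $x$ of a feasible solution $(x,z)$ to (PCF-LP), the algorithm finds, in deterministic polynomial time, a forest $F$ with*
$$c(F)+\pi(F)\le2.5414\,\Bigl(\sum_ec_ex_e+\sum_{\mathcal S}\pi(\mathcal S)z_{\mathcal S}\Bigr).$$
*The same factor holds for (PCSF-LP). In particular, both relaxations have integrality gap at most $2.5414<1/(1-e^{-1/2})$.*

*Proof.* The best candidate is no worse than $F_\xi$ is on average, for $\xi$ uniform in $[\beta,1)$. By Lemma 6.1 and the first part of Lemma 2.2, this average is at most
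$$\frac1{1-\beta}\Bigl(X+\int_0^1\pi(\mathcal S_\xi)\,d\xi\Bigr).$$
The integral is at most the penalty term of the LP solution, by Lemma 2.2 for (PCF-LP) and by (2.1) for (PCSF-LP). Finally, $1/(1-\beta)=1/0.393484<2.5414$. ∎

To obtain an approximation algorithm, we start from an optimal $x$. For (PCSF-LP), it can be found by the ellipsoid method with minimum cut separation. For (PCF-LP), Sharma, Swamy and Williamson give an ellipsoid algorithm when the union property holds for all pairs of sets [SSW07, Section 6.3].

In their model, we can also run the algorithm of [AGH+25b] and keep the better solution. Its cost is at most $\min\{2\,\mathrm{OPT},\ 2.5414\,\mathrm{OPT}_{LP}\}$. The exact integrality gap of (PCSF-LP), now known to lie between $9/4$ and $2.5414$, remains open.
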